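# Counting Perfectly Discriminable Subjects: A Limit Law Linking Test-Retest Data to Average Bayes Error

Claude

*Autonomous unpublished manuscript*

**Contents**

- I Introduction
- II Related Work
- III Results
  - III.A Theory
  - III.B Examples
- IV Discussion
- V Appendix
- A Bibliography

## I Introduction

A reference data set is collected and processed before anyone knows which questions it will be used to answer. Wang et al. (1) proposed to guide these decisions with test-retest data alone, by maximizing *discriminability*: the probability that a measurement is closer to a repeat of the same subject than to a measurement of another subject. They supported the proposal with an upper bound on the Bayes error under additive noise, and left subject-specific noise open.

An upper bound cannot say which of two pipelines predicts better. Whether making subjects easier to tell apart makes their phenotypes easier to predict remains debated (2, 3). The proposal calls for a statistic of the test-retest distances that *determines* downstream performance without a noise model.

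We show that such a statistic exists for performance averaged over tasks. Measure $n$ subjects twice, and let $M_n$ be the size of the largest subcohort whose sample discriminability equals one. Suppose that each subject's measurements are independent draws from a density on $\mathbb R^d$, and that distances come from a norm. The densities may depend on the subject in any way, and need not be smooth or have moments. We prove that

$$M_n/\sqrt n\ \longrightarrow\ \beta R\quad\text{in probability}.$$

Here $\beta$ depends only on the normed space, and $2\log R$ is Sibson's information of order two between a measurement and the *unobserved* state of the subject. When $R<\infty$, it follows that the Bayes error, averaged over all $2^n$ binary phenotypes of the cohort, equals

$$\frac12-\frac{1+o_P(1)}{\beta\sqrt{2\pi}}\cdot\frac{M_n}{n}.$$

The same laws hold, with another constant, for a subcohort found by a greedy pass through the data. This gives a rule for choosing among finitely many such pipelines, with finite $R$, that needs no labels and no tuning parameter. If one candidate is best for all tasks in Blackwell's sense, the rule finds it, or an equally good one, with probability tending to one. Maximizing ordinary discriminability fails to do so even for Gaussian data.

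One direction of the relationship needs no asymptotics or geometry. For every sample size, measurement space and fixed dissimilarity, a perfectly discriminable subcohort gives a valid upper confidence bound on the average Bayes error.

## II Related Work

- **Discriminability** is linked to the Bayes error by one-sided bounds under additive noise in (1, 2). Its relations to the intraclass correlation (ICC) and to fingerprinting are studied in (4). We use the same distance comparisons, but aggregate them by packing instead of averaging.

- **Sibson's information** was introduced in (5). Its data processing inequality, additivity and Gaussian value are surveyed in (6). The upper bound on the advantage in Theorem 2(a) is a form of the leftover hash lemma (7), and the rest of that theorem uses standard tools. Zheng and Benjamini (8) relate Shannon information to an average multiclass Bayes error in a high-dimensional limit. Our contribution is to recover Sibson's information from distance ranks when one of its two arguments is never observed.

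- **Approximate sufficiency** goes back to Blackwell's comparison of experiments (9). The risk lost in processing is bounded by information measures in (10, 11). Lin and Mei (12) give downstream guarantees from contrastive losses, and Luthra et al. (13) describe which tasks survive a spectral two-view objective. Theorem 4 is a sharp bound in this spirit for the index that our statistic estimates.

- **Random packing** supplies our methods. The model for Theorem 1 is the Beardwood–Halton–Hammersley theorem (14). Its closest relative is the result of Justicz, Scheinerman and Winkler (15) that about $2\sqrt{n/\pi}$ of $n$ intervals with i.i.d. continuous endpoints can be chosen disjoint. Our counting argument parallels Hammersley's for increasing subsequences (16), a problem where square roots of densities also appear (17). We localize the greedy algorithm with descending chains, as in random sequential packing (18).

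## III Results

### III.A Theory

#### III.A.1 Perfectly discriminable subcohorts

Subject $i$ has an unobserved state $v_i$. Unless stated otherwise, the states are i.i.d. from a distribution $F$. Given the states, a pipeline $\psi$ produces independent measurements $x_{i,1},\dots,x_{i,s}$, with $s\ge2$. Each has density $p_{v_i}$ with respect to a $\sigma$-finite measure $\lambda$ on a space $\mathcal X$. Spaces are standard Borel, $p_v(x)$ is jointly measurable, and $\delta$ is a measurable dissimilarity on $\mathcal X$.

The discriminability of (1) is $D=\mathbb P\{\delta(x_{1,1},x_{1,2})<\delta(x_{1,1},x_{2,1})\}$. Call a set $S$ of subjects **perfectly discriminable** if every such comparison within $S$ succeeds:

$$\delta(x_{i,t},x_{i,t'})<\delta(x_{i,t},x_{i',u})\qquad\text{for all } i\ne i' \text{ in } S,\ t\neq t',\ \text{and } u .$$

Let $M_n$ be the largest size of such a set among $n$ subjects.

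For the greedy version, visit the subjects in increasing order of the diameter $\max_{t\ne t'}\delta(x_{i,t},x_{i,t'})$. Keep a subject whenever the kept set remains perfectly discriminable. Let $G_n$ be the number kept.

Define

$$q(x)=\Big(\int p_v(x)^s\,dF(v)\Big)^{1/s},\qquad R_s=\int q\,d\lambda,\qquad R=R_2 .$$

Then $\frac{s}{s-1}\log R_s$ is Sibson's information of order $s$ from the state to the measurement. It depends on neither $\delta$ nor $\lambda$. By Jensen's inequality $R_s\ge1$, with equality exactly when measurement and state are independent.

**Theorem 1.** *Let $\mathcal X=\mathbb R^d$, let $\lambda$ be Lebesgue measure, and let $\delta$ be induced by a norm. There are constants $0<\gamma\le\beta<\infty$, depending only on $s$ and the normed space, such that for every $F$ and every family of densities $p_v$,*

$$\frac{M_n}{n^{1/s}}\to\beta R_s\qquad\text{and}\qquad\frac{G_n}{n^{1/s}}\to\gamma R_s$$

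*in probability. This includes the case $R_s=\infty$. For $s=2$, in every dimension and for every norm,*

$$\sqrt\pi/4\le\gamma\le\beta\le e/\sqrt2 .$$

The exponent does not involve the dimension, and the geometry enters only through a constant that is the same for all models. Integer-valued data, such as binary graphs or fiber counts, are covered after adding independent uniform noise on $[0,1)^d$, which leaves $R_s$ unchanged.

In the rest of Section III we take $s=2$.

#### III.A.2 Subcohort size determines performance on the average task

Consider a population of $N$ subjects with states $v_1,\dots,v_N$. A binary phenotype is a vector $y\in\{0,1\}^N$. Let $\ell_y$ be the Bayes error for predicting the phenotype of a uniformly chosen member from one new measurement. Define the **average advantage** over guessing by

$$A_N=\frac12-2^{-N}\sum_y\ell_y .$$

Write $R^{(N)}$ for the value of $R$ when $F$ is uniform on this population.

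**Theorem 2.** *The following hold on any measurement space.*

*(a) For every population, $R^{(N)}/\sqrt{8N}\le A_N\le R^{(N)}/\sqrt{4N}$. For $t>0$, the fraction of phenotypes with $|\ell_y-(\frac12-A_N)|\ge t/\sqrt N$ is at most $2e^{-2t^2}$.*

*(b) If the states are i.i.d. from $F$ and $R<\infty$, then $\sqrt{2\pi N}\,A_N\to R$ in probability.*

*(c) If two pipelines as in (b) have $R(\psi_1)>R(\psi_2)$, then the fraction of phenotypes with $\ell_y(\psi_1)\ge\ell_y(\psi_2)$ is at most*

$$\exp\{-(R(\psi_1)-R(\psi_2))^2/(4\pi)\}+o_P(1).$$

Dividing the limits in Theorems 1 and 2(b) eliminates the unknown model.

**Corollary 3.** *In the setting of Theorem 1, suppose $R<\infty$, and measure the first $n$ of $N$ i.i.d. subjects twice. As $n\to\infty$ with $N\ge n$,*

$$A_N=(1+o_P(1))\frac{M_n}{\beta\sqrt{2\pi nN}}=(1+o_P(1))\frac{G_n}{\gamma\sqrt{2\pi nN}} .$$

#### III.A.3 The index bounds the cost of processing for every task

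Say that $\psi_1$ **simulates** $\psi_2$ if some randomized map, not depending on $v$, turns the output distribution of $\psi_1$ into that of $\psi_2$ for every $v$. This is Blackwell's order. Raw data simulate every processed version of themselves.

A **task** consists of a target that is conditionally independent of the measurements given $v$, a finite set of actions, and a loss with values in $[0,1]$. Let $\ell(\psi)$ be its Bayes risk from one measurement.

**Theorem 4.** *If $\psi_1$ simulates $\psi_2$ and $R(\psi_1)<\infty$, then $R(\psi_2)\le R(\psi_1)$, and for every task*

$$0\le\ell(\psi_2)-\ell(\psi_1)\le\tfrac12\sqrt{R(\psi_1)^2-R(\psi_2)^2}.$$

*The constant $\frac12$ cannot be improved.*

#### III.A.4 Estimating the index and choosing a pipeline

The constant $\gamma$ need not be known, because mismatched pairs calibrate it.

> **Pseudocode 1** Choose a pipeline from test-retest data
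>
> **Input:** Two measurements of each of $n\geq2$ subjects under each candidate $\psi$
>
> **Output:** A pipeline $\hat\psi$
>
> 1. For each $\psi$, compute the greedy count $G_n$.
> 2. Compute the greedy count $G^0$ for the $\lfloor n/2\rfloor$ artificial subjects $(x_{2i-1,1},x_{2i,1})$.
> 3. Set $\hat R(\psi)=G_n/(\sqrt2\,G^0)$, and return a maximizer of $\hat R$.

The greedy pass uses one sort and $O(nG_n)$ distance evaluations, which is $O_P(n^{3/2})$ when $R<\infty$.

**Corollary 5.** *Consider finitely many pipelines, each in the setting of Theorem 1 with finite $R$. Their dimensions and norms may differ. Then $\hat R(\psi)\to R(\psi)$ in probability for each of them. With probability tending to one:*

*(a) $\hat\psi$ maximizes $R$, and hence the limit of $\sqrt N A_N$;*

*(b) if some candidate simulates all the others, then $\hat\psi$ has the smallest Bayes risk among the candidates for all tasks simultaneously.*

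#### III.A.5 A finite sample guarantee in any space

**Theorem 6.** *Fix any measurement space, any dissimilarity, and any population of $N$ subjects with arbitrary measurement distributions. Draw $n\le N$ subjects uniformly without replacement, and measure each twice, independently. For $0<\alpha<1$, with probability at least $1-\alpha$, the size $k\geq1$ of every nonempty perfectly discriminable subcohort satisfies*

$$A_N\ \ge\ \frac{\alpha^{1/(2k)}}{2e}\cdot\frac{k}{\sqrt{nN}} .$$

The subcohort may be found by any search. To cover $J$ pipelines at once, replace $\alpha$ by $\alpha/J$, which costs only a factor $J^{1/(2k)}$. In the setting of Corollary 3, the bound with $k=G_n$ is asymptotically within a factor $2e/(\gamma\sqrt{2\pi})<5$ of $A_N$, whatever the dimension.

### III.B Examples

#### III.B.1 Combining several ICCs

Let $x=v+\epsilon$ with independent Gaussian signal and noise, and with $\Sigma_\epsilon$ nonsingular. Let $\rho_1,\dots,\rho_d$ be the eigenvalues of $(\Sigma_v+\Sigma_\epsilon)^{-1}\Sigma_v$. An invertible affine map, which preserves $R$, makes the coordinates independent and standardized, with ICCs $\rho_j$.

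For one coordinate, $q(x)^2$ is the test-retest density at $(x,x)$, namely $e^{-x^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. Integrating gives $R=\{(1+\rho)/(1-\rho)\}^{1/4}$, in agreement with (6). Therefore

$$\log R=\frac12\sum_{j=1}^d\operatorname{artanh}\rho_j .$$

Wang et al. (1) observed that there was no principled way to combine ICCs. For average predictive accuracy in this model, one should add the Fisher $z$-transforms of the canonical ICCs.

#### III.B.2 Ordinary discriminability can choose the wrong pipeline

In the same model, let $\psi_1$ output $k+1$ independent standardized coordinates. The first has ICC $\rho<1$ and the others have ICC $k^{-2/3}$. Let $\psi_2$ keep only the first coordinate, and use Euclidean distance. Then $\psi_1$ simulates $\psi_2$, and $R(\psi_1)/R(\psi_2)\ge\exp(k^{1/3}/2)$.

The value $D(\psi_2)$ does not depend on $k$ and is close to one when $\rho$ is. For $\psi_1$, each weak coordinate contributes an independent term to the between-subject squared distance minus the within-subject squared distance. These terms have mean $2k^{-2/3}$, variance tending to $12$, and bounded fourth moments. Their total mean is $o(\sqrt k)$, so the central limit theorem gives $D(\psi_1)\to\frac12$.

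For large $k$, maximizing $D$ therefore discards almost all of the limiting average advantage. Pseudocode 1 selects $\psi_1$ as $n\to\infty$.

#### III.B.3 Finite sample guarantees must be one-sided

Split $[0,1]$ into $m^2$ equal cells. Let $v$ be a uniformly random set of $m$ cells, and let $p_v$ be uniform on their union. Then $R=\sqrt m$. However, two measurements of a subject are within $1/m$ in total variation of two independent uniform variables, for which $R=1$. The two models cannot be distinguished when $m\gg n$. Thus no estimator of $R$ from test-retest data converges uniformly over all models.

## IV Discussion

**Summary** For measurements with densities in a finite-dimensional normed space, the largest perfectly discriminable subcohort measures Sibson's information about the hidden state. With two measurements per subject and finite $R$, its size asymptotically determines the average advantage over all binary phenotypes. The same index bounds what processing can cost any single task. A one-sided version holds for all sample sizes and dissimilarities.

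**Next Steps** The proof of Theorem 1 works at the length scale $n^{-1/(ds)}$, so convergence may be slow in high dimension, and we prove no rate. Rates under smoothness or low intrinsic dimension would be useful. The average $A_N$ weights phenotypes equally, and a particular phenotype may favor a pipeline with smaller $R$ when neither pipeline simulates the other. Finally, as in (1), an artifact that persists across a subject's visits counts as part of that subject's state.

## V Appendix

### Proofs

A **record** is a point $z=(z_1,\dots,z_s)\in\mathcal X^s$, and $r(z)$ is its diameter. Two records **conflict** if they do not form a perfectly discriminable pair. A set is perfectly discriminable exactly when it has no conflicts.

For a finite list $\xi$ of records, write $M(\xi)$ and $G(\xi)$ for the two counts. The function $M$ is monotone and subadditive in $\xi$. Let $\xi[B]$ be the records with all points in $B$, and let $\xi^B$ be those with first point in $B$.

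The sample is denoted by $\xi_n$. By Hölder's inequality, the density of one record satisfies

$$m(z)=\int\prod_{t=1}^sp_v(z_t)\,dF(v)\le\prod_{t=1}^sq(z_t).\tag{A1}$$

For a later truncation we allow $\int p_v\,d\lambda\le1$. A record is then absent with probability $1-\int m$.

Say that a random list is **dominated** by a finite measure $\nu$ on $\mathcal X$ if the following holds for every $k$ and every measurable $E\subseteq(\mathcal X^s)^k$: the expected number of ordered $k$-tuples of distinct entries that lie in $E$ is at most $\nu^{\otimes sk}(E)$.

If $R_s<\infty$, then (A1) shows that $\xi_n$ is dominated by $n^{1/s}q\,d\lambda$. If $\xi$ is dominated by $\nu$, then $\xi[B]$ is dominated by the restriction of $\nu$ to $B$.

**Lemma 1.** *Let $\xi$ be dominated by a measure $\nu$ of total mass $\tau$. Then*

$$\mathbb P\{M(\xi)\ge k\}\le\frac{(s!\,\tau^s)^k}{(sk)!}.\tag{A2}$$

*Moreover, with $C$ depending only on $s$,*

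$$\mathbb EM(\xi)\le C\tau,\qquad\|M(\xi)\|_{L^4}\le C(1+\tau),\qquad\mathbb EM(\xi^B)\le C\tau^{1-1/s}\nu(B)^{1/s}.$$

*Proof.* There are $(sk)!/(k!\,s!^k)$ partitions of $sk$ indexed points into blocks of size $s$. At most one of them has no conflicts, because in such a partition the block of a point consists of that point and its $s-1$ strictly nearest neighbors.

Let $E_k$ be the set of $k$-tuples of records without conflicts. The measure $\nu^{\otimes sk}$ is invariant under permutations of the $sk$ points. Hence, for every permutation-invariant set $S$,

$$\nu^{\otimes sk}(E_k\cap S)\le\frac{k!\,s!^k}{(sk)!}\,\nu^{\otimes sk}(S).$$

If $M(\xi)\ge k$, then at least $k!$ ordered tuples lie in $E_k$. Markov's inequality, with $S$ the whole space, gives (A2).

For $\xi^B$, let $S$ be the set where at least $k$ of the points lie in $B$. Its measure is at most

$$\binom{sk}{k}\nu(B)^k\tau^{(s-1)k}\le\{2^s\tau^{s-1}\nu(B)\}^k.$$

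So (A2) holds for $\xi^B$ with $\tau$ replaced by $2\tau^{1-1/s}\nu(B)^{1/s}$.

Finally, the right side of (A2) is at most $(e\tau/k)^{sk}$. This is at most $2^{-k}$ when $k\ge2e\tau$, and at most $e\tau/k^2$ for all $k$ when $e\tau\le1$. Summing these tails gives the moment bounds. □

Until the end of the proof of Theorem 1 we work in its setting. We rescale the norm so that $\|\cdot\|\ge\|\cdot\|_\infty$, which changes neither count. Constants $C$ depend only on $s$ and the normed space. Diameters are almost surely distinct, because spheres have Lebesgue measure zero.

**Lemma 2.**

*(a) If $z$ and $z'$ conflict and $r(z')\le r(z)$, then all points of $z'$ lie within $3r(z)$ of $z_1$.*

*(b) If $z$ and $z'$ do not conflict, then $\|z_t-z'_u\|>\max\{r(z),r(z')\}/2$ for all $t,u$.*

*(c) $G(\xi)\le M(\xi)\le s(3^d+5^d)\,G(\xi)$.*

*Proof.* In (a), a conflict puts some point of $z'$ within $r(z)$ of some point of $z$, and the triangle inequality applies. Part (b) follows from $\max_{t'}\|z_t-z_{t'}\|\ge r(z)/2$.

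For (c), take an optimal set $S$. Charge each $z'\in S$ to itself if the greedy pass keeps it. Otherwise charge it to a kept record $z$ that conflicts with it and has $r(z)\le r(z')$. A kept record in $S$ is charged once.

Consider a kept record $z\notin S$. Each $z'$ charged to it has a point $c$ such that, for some $t$,

$$\|c-z_t\|\le r(z)\qquad\text{or}\qquad\|c-z_t\|\le\max_u\|c-z'_u\| .$$

Fix $t$. Points of the first kind are more than $r(z)/2$ apart by (b), so comparing volumes shows that there are at most $5^d$ of them.

For the second kind we use the standard argument from the Besicovitch covering theorem (19). Two such points give vectors $a=c-z_t$ and $a'=c'-z_t$ with $\|a-a'\|>\max(\|a\|,\|a'\|)$, so neither vector is zero. If $\|a\|\ge\|a'\|$, then

$$\Big\|\frac{\|a'\|}{\|a\|}a-a'\Big\|\ge\|a-a'\|-(\|a\|-\|a'\|)>\|a'\| .$$

The corresponding unit vectors are therefore more than $1$ apart, and there are at most $3^d$ of them. □

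Put $h=n^{-1/(ds)}$ and fix $b>0$. Tile $\mathbb R^d$ by half-open cubes of side $bh$, and let $Q_n(x)$ be the cube containing $x$. Let $\bar q_n(x)$ be the average of $q$ over this cube. Let $\eta_n(x)$ be $\xi_n[Q_n(x)]$, translated and rescaled to $[0,b)^d$. Finally, let $\Pi_a$ be a Poisson process of records on $([0,b)^d)^s$ with constant intensity $a^s$.

The next lemma says that the inequality (A1) is asymptotically an equality near the diagonal.

**Lemma 3.** *Suppose $R_s<\infty$. Then $\bar q_n\to q$ almost everywhere and in $L^1$. For almost every $(x,x')$, the pair $(\eta_n(x),\eta_n(x'))$ converges in total variation to a pair of independent processes $(\Pi_{q(x)},\Pi_{q(x')})$.*

*Proof.* The first statement follows from Lebesgue differentiation and Scheffé's lemma.

Regard $P(x)=p_{\cdot}(x)$ as an element of the separable space $L^s(F)$. Since $\int\|P(x)\|_s\,dx=R_s<\infty$, the map $P$ is Bochner integrable. The vector-valued differentiation theorem (20, Section 2.3) gives, for almost every $x$,

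$$e_n(x):=\frac1{|Q_n(x)|}\int_{Q_n(x)}\|P(u)-P(x)\|_s\,du\to0 .$$

In the definition of $m(z)$, replace the factors $p_v(z_t)$ by $p_v(x)$ one at a time. By Hölder's inequality, the average of $|m(z)-q(x)^s|$ over $Q_n(x)^s$ is at most $s\,e_n(x)\{q(x)+e_n(x)\}^{s-1}$, which tends to zero. Since $nh^{ds}=1$, the intensity of $\eta_n(x)$ converges in $L^1$ to the constant $q(x)^s$.

For two distinct such points $x,x'$, the cubes are eventually disjoint. Each of the $n$ independent records falls in $Q_n(x)^s\cup Q_n(x')^s$ with probability $O(1/n)$. The Poisson approximation to the binomial shows that these records are within $O(1/n)$ in total variation of a Poisson process with the same intensity. The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities, which completes the proof. □

*Proof of Theorem 1.* Let $H$ stand for either $M$ or $G$. Assume $R_s<\infty$ until Step 5.

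**Step 1: reduction to cubes.** Fix an integer $j\ge2$ and set

$$K=j^{ds+1},\qquad\omega=4jK,\qquad b=2j^d\omega,\qquad\Lambda_j=[-\sqrt j,\sqrt j]^d .$$

In rescaled coordinates, the *core* of a cube is $[\omega,b-\omega)^d$. It omits at most a fraction $dj^{-d}$ of the cube. A record is *small* if its rescaled diameter is at most $j$. It is *good* if it is small and its first point lies in a core. A *chain* is a sequence of $K+1$ small records with decreasing diameters in which consecutive records conflict.

For a configuration $\eta$ in one cube, define $Y(\eta)$ as follows. If $H=M$, it is $M$ applied to the good records of $\eta$. If $H=G$, it is the number of good records kept by the greedy pass on $\eta$. In both cases let

$$Z(\eta)=M(\eta)\,\mathbb I\{\eta\text{ contains a chain}\}.$$

Both $Y$ and $Z$ are at most $M(\eta)$.

A good record lies wholly in its cube. By Lemma 2(a), good records in different cubes do not conflict. Hence $M$ is additive over the good records of different cubes.

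For $G$, the fate of a good record $z$ is determined by the records reachable from $z$ along conflicts with decreasing diameters. By Lemma 2(a), a record reached in at most $K$ steps lies within rescaled distance $3jK<\omega$ of $z_1$, and so lies in the same cube. If that cube contains no chain, every such path has fewer than $K$ steps. The global and local greedy passes then agree on $z$. If the cube contains a chain, the numbers of its good records kept by the two passes differ by at most $Z$.

Let $\Lambda_{j,n}$ be the union of the cubes contained in $\Lambda_j$, and let $B_{j,n}$ be the complement of the union of their cores. Consider a record that is not a good record of one of these cubes. Either its first point lies in $B_{j,n}$, or its first point lies in $\Lambda_j$ and its diameter exceeds $jh$. By Lemma 2(b) and a volume comparison, a set without conflicts has at most $C(1+j^{-1/2}h^{-1})^d$ records of the second kind. Since $h^d=n^{-1/s}$, we obtain

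$$\begin{aligned}\Big|\frac{H_n}{n^{1/s}}-b^{-d}\int_{\Lambda_{j,n}}Y(\eta_n(x))\,dx\Big|\ \le\ &b^{-d}\int_{\Lambda_{j,n}}Z(\eta_n(x))\,dx\\&+n^{-1/s}M(\xi_n^{B_{j,n}})+C(h+j^{-1/2})^d .\end{aligned}\tag{A3}$$

**Step 2: the limit in $n$.** Define

$$f_j(a)=b^{-d}\,\mathbb EY(\Pi_a),\qquad g_j(a)=b^{-d}\,\mathbb EZ(\Pi_a).$$

The process $\Pi_a$ is dominated by $a$ times Lebesgue measure on $[0,b)^d$. Lemma 1 therefore gives $0\le f_j(a),g_j(a)\le Ca$, uniformly in $j$.

Similarly, $\eta_n(x)$ is dominated by a measure of mass $b^d\bar q_n(x)$, so

$$\|M(\eta_n(x))\|_{L^4}\le C\{1+b^d\bar q_n(x)\}.\tag{A4}$$

This gives uniform integrability at almost every $x$. By Lemma 3, the quantities

$$\mathbb EY(\eta_n(x)),\qquad\mathbb EZ(\eta_n(x)),\qquad\mathbb E\{Y(\eta_n(x))Y(\eta_n(x'))\}$$

converge almost everywhere to $b^df_j(q(x))$, $b^dg_j(q(x))$ and $b^{2d}f_j(q(x))f_j(q(x'))$, respectively.

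The bounds (A4) converge almost everywhere and in $L^1(\Lambda_j)$, and their products converge in $L^1(\Lambda_j^2)$. The generalized dominated convergence theorem thus lets us integrate all three limits. Convergence of the first two moments yields

$$b^{-d}\int_{\Lambda_{j,n}}Y(\eta_n(x))\,dx\to\int_{\Lambda_j}f_j(q(x))\,dx\quad\text{in }L^2 .$$

Also, the expectation of the first term on the right of (A3) tends to $\int_{\Lambda_j}g_j(q(x))\,dx$.

**Step 3: the errors vanish as $j\to\infty$.** Describe a record by its first point and its offsets $z_t-z_1$. The offsets of small records occupy volume at most $(2j)^{d(s-1)}$. In a chain, each first point lies in a set of volume at most $(6j)^d$ determined by the preceding first point.

Diameters depend only on the offsets, so by symmetry their ordering contributes a factor $1/(K+1)!$. The expected number of chains in $\Pi_a$ is therefore at most

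$$b^d\,\frac{\{a^s(6j)^{ds}\}^{K+1}}{(K+1)!}\le b^d\Big(\frac{e\,6^{ds}a^s}{j}\Big)^{K+1}.$$

For fixed $a$ this tends to zero, since $b$ is polynomial in $j$. By Cauchy–Schwarz and Lemma 1,

$$g_j(a)\le C(1+a)\,\mathbb P\{\Pi_a\text{ contains a chain}\}^{1/2}\to0 .$$

As $g_j(q)\le Cq$, dominated convergence gives $\int g_j(q)\to0$.

By Lemma 1, the second term on the right of (A3) has expectation at most $CR_s^{1-1/s}(\int_{B_{j,n}}q)^{1/s}$. Moreover,

$$\limsup_n|B_{j,n}\cap\Lambda_j|\le d\,2^dj^{-d/2}.$$

Since $q$ is integrable and $\Lambda_j\uparrow\mathbb R^d$, it follows that $\lim_j\limsup_n\int_{B_{j,n}}q=0$. The third term in (A3) also vanishes in this double limit. Hence

$$\lim_{j\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\Big|\frac{H_n}{n^{1/s}}-\int_{\Lambda_j}f_j(q(x))\,dx\Big|=0.\tag{A5}$$

**Step 4: identifying the limit.** The functions $f_j$ do not depend on the model. For $a>0$, apply (A5) to the model in which every $p_v$ is uniform on $[0,a^{-1/d}]^d$. For large $j$, the integral in (A5) equals $f_j(a)/a$.

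By scale invariance, $c_n=n^{-1/s}\mathbb EH_n$ in this model does not depend on $a$, and it is bounded by Lemma 1. From (A5),

$$\lim_j\limsup_n|c_n-f_j(a)/a|=0 .$$

Thus $c_n$ converges to a constant $c$, and $f_j(a)\to ca$ for every $a\geq 0$.

Return to a general model. Since $f_j(q)\le Cq$, we have $\int_{\Lambda_j}f_j(q)\to cR_s$. Now (A5) shows that $n^{-1/s}H_n\to cR_s$ in $L^1$. Write $\beta$ for $c$ when $H=M$, and $\gamma$ when $H=G$. Clearly $\gamma\le\beta$.

**Step 5: the constants and the infinite case.** Take the uniform model on the unit cube. The greedy pass keeps every record that conflicts with no record of smaller diameter.

A record has diameter at most $h$ with probability at least $c'h^{d(s-1)}$, for some $c'>0$. Given such a record, Lemma 2(a) shows that another record is smaller and conflicts with it with probability at most $(6h)^{ds}=6^{ds}/n$. For large $n$, therefore,

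$$\mathbb EG_n\ge c'n^{1/s}(1-6^{ds}/n)^{n-1},$$

and so $\gamma>0$.

For $s=2$, let $\kappa$ be the volume of the unit ball, and put $U=\sqrt n\,\kappa\,r(z)^d$ for a random record $z$. Then $\sqrt n\,\mathbb P(U\le u)\to u$ for each $u\geq0$. A smaller conflicting record has one point within $r(z)$ of a point of $z$, and its other point within $r(z)$ of that one. This has probability at most $4U^2/n$. Consequently

$$\gamma\ge\liminf_n\sqrt n\,\mathbb E(1-4U^2/n)_+^{n-1}\ge\int_0^\infty e^{-4u^2}du=\frac{\sqrt\pi}4 .$$

In the same model, (A2) gives $\mathbb P(M_n\ge k)\le\{e^2n/(2k^2)\}^k$, so $\beta\le e/\sqrt2$.

Finally, suppose $R_s=\infty$. Let $\tilde p_v=\min(p_v,T)\,\mathbb I_{[-T,T]^d}$, and retain subject $i$ with probability $\prod_t\tilde p_{v_i}(x_{i,t})/p_{v_i}(x_{i,t})$. The retained records follow the model $\tilde p$. Its index $\tilde R_s$ is finite and increases to infinity with $T$. Steps 1–4 apply to this model, so monotonicity of $M$ and $\beta>0$ give $n^{-1/s}M_n\to\infty$ in probability. Lemma 2(c) gives the same for $G_n$. □

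*Proof of Theorem 2.* Put $\varepsilon_i=2y_i-1$. The Bayes rule chooses the class with the larger joint density, so

$$\ell_y=\frac12-\frac1{2N}\int\Big|\sum_{i=1}^N\varepsilon_ip_{v_i}(x)\Big|\,d\lambda(x).$$

For uniform $y$, the $\varepsilon_i$ are independent fair signs. Hence

$$A_N=\frac1{2\sqrt N}\int a_N\,d\lambda,\qquad a_N(x)=\mathbb E_\varepsilon\Big|\frac1{\sqrt N}\sum_i\varepsilon_ip_{v_i}(x)\Big| .$$

(a) The sharp Khintchine inequality (21) states that $\|c\|_2/\sqrt2\le\mathbb E|\sum_i\varepsilon_ic_i|\le\|c\|_2$ for every real vector $c$. Integrating it gives the bounds on $A_N$. Changing one label changes $\ell_y$ by at most $1/N$, so the bounded differences inequality (22) gives the second claim.

(b) Fix $x$ with $q(x)<\infty$. Almost surely,

$$\frac1N\sum_ip_{v_i}(x)^2\to q(x)^2\qquad\text{and}\qquad\frac1N\max_{i\le N}p_{v_i}(x)^2\to0.$$

Apply Lindeberg's theorem conditionally on the states. The conditional second moments are bounded, so $a_N(x)\to\sqrt{2/\pi}\,q(x)$ almost surely.

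Since $\mathbb Ea_N(x)^2\le q(x)^2$, the quantity $\mathbb E|a_N(x)-\sqrt{2/\pi}\,q(x)|$ tends to zero and is at most $2q(x)$. Dominated convergence gives $\int a_N\,d\lambda\to\sqrt{2/\pi}\,R$ in $L^1$.

(c) The function $y\mapsto\ell_y(\psi_2)-\ell_y(\psi_1)$ has bounded differences $2/N$ and mean $\Delta=A_N(\psi_1)-A_N(\psi_2)$. When $\Delta>0$, it is nonpositive for at most a fraction $e^{-N\Delta^2/2}$ of phenotypes. By (b), $\sqrt{2\pi N}\,\Delta\to R(\psi_1)-R(\psi_2)$ in probability. □

*Proof of Theorem 4.* Realize the outputs $w$ of $\psi_1$ and $x$ of $\psi_2$ as a Markov chain $v\to w\to x$. Let $L_w$ and $L_x$ be the posterior densities of $v$ with respect to $F$. With norms and inner products taken in $L^2(F)$,

$$R(\psi_1)=\mathbb E\|L_w\|,\qquad R(\psi_2)=\mathbb E\|L_x\|,\qquad L_x=\mathbb E(L_w\mid x).$$

Write $L_w=cL_x+L^\perp$ with $L^\perp$ orthogonal to $L_x$. Then $c=\langle L_w,L_x\rangle/\|L_x\|^2$ is nonnegative, and $\mathbb E(c\mid x)=1$. Jensen's inequality for the Euclidean norm on $\mathbb R^2$ gives

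$$R(\psi_1)=\mathbb E\sqrt{c^2\|L_x\|^2+\|L^\perp\|^2}\ \ge\ \sqrt{R(\psi_2)^2+(\mathbb E\|L^\perp\|)^2}.\tag{A6}$$

For an action $a$, let $u_a(v)$ be $\frac12$ minus its conditional expected loss given $v$, so that $\|u_a\|\le\frac12$. The function $\Phi(L)=\max_a\langle L,u_a\rangle$ is sublinear, and

$$\ell(\psi_1)=\tfrac12-\mathbb E\Phi(L_w),\qquad\ell(\psi_2)=\tfrac12-\mathbb E\Phi(L_x).$$

Jensen's inequality gives $\ell(\psi_1)\le\ell(\psi_2)$. Also $\Phi(L_w)\le c\,\Phi(L_x)+\frac12\|L^\perp\|$. Taking expectations gives $\ell(\psi_2)-\ell(\psi_1)\le\frac12\mathbb E\|L^\perp\|$, and (A6) completes the bound.

For sharpness, let the target be a fair bit $v$, with zero-one loss. Let $w$ be a bit equal to $v$ with probability $(1+\theta)/2$ given either value of $v$, where $0<\theta\le1$, and let $x$ be constant. Then $R(\psi_1)^2=1+\theta^2$ and $R(\psi_2)=1$, and the risks differ by $\theta/2$. □

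*Proof of Corollary 5.* The artificial subjects are i.i.d. records from the model in which every $p_v$ equals the marginal density. That model has $R=1$. Theorem 1 gives $\sqrt2\,G^0/\sqrt n\to\gamma$, and hence $\hat R\to R$. Since there are finitely many candidates, (a) follows, using Theorem 2(b).

If $\psi^*$ simulates all candidates, then it maximizes $R$ by Theorem 4. The same theorem shows that every other maximizer has the same Bayes risk as $\psi^*$ for every task. This proves (b). □

*Proof of Theorem 6.* Take $\lambda$ to be the sum of the $N$ measurement distributions, and take $F$ uniform on the population. Any $k$ specified subjects are all sampled with probability at most $(n/N)^k$. Sum over ordered $k$-tuples of distinct subjects, and then enlarge the sum to all $k$-tuples. This bounds the expected number of sampled tuples in a set $E$ by $n^k\int_E m^{\otimes k}$.

By (A1), the sample is dominated by a measure of mass $\sqrt n\,R^{(N)}$. Now (A2) and Theorem 2(a) give

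$$\mathbb P(M_n\ge k)\le\Big(\frac{e\sqrt{2n}\,R^{(N)}}{2k}\Big)^{2k}\le\Big(\frac{2e\sqrt{nN}\,A_N}{k}\Big)^{2k}.$$

Let $k_0$ be the least positive integer with $\alpha^{1/(2k_0)}k_0>2e\sqrt{nN}\,A_N$. The stated bound can fail only if $M_n\ge k_0$, and this event has probability at most $\alpha$. □

## A Bibliography

[1] S. Wang, Z. Yang, X.-N. Zuo, M. Milham, C. Craddock, G. Kiar, W. Gray Roncal, E. Bridgeford, Consortium for Reliability and Reproducibility, C. E. Priebe, and J. T. Vogelstein, "Optimal decisions for discovery science via maximizing discriminability: Applications in neuroimaging," manuscript, 2016.

[2] E. W. Bridgeford *et al.*, "Eliminating accidental deviations to minimize generalization error and maximize replicability: Applications in connectomics and genomics," *PLoS Computational Biology*, vol. 17, 2021.

[3] E. S. Finn and M. D. Rosenberg, "Beyond fingerprinting: Choosing predictive connectomes over reliable connectomes," *NeuroImage*, vol. 239, 2021.

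[4] Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein, and B. Caffo, "Statistical analysis of data repeatability measures," arXiv:2005.11911, 2020.

[5] R. Sibson, "Information radius," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 14, 1969.

[6] A. R. Esposito, M. Gastpar, and I. Issa, "Sibson α-mutual information and its variational representations," arXiv:2405.08352, 2024.

[7] S. Fehr and S. Berens, "On the conditional Rényi entropy," *IEEE Transactions on Information Theory*, vol. 60, 2014.

[8] C. Y. Zheng and Y. Benjamini, "Estimating mutual information in high dimensions via classification error," arXiv:1606.05229, 2016.

[9] D. Blackwell, "Equivalent comparisons of experiments," *Annals of Mathematical Statistics*, vol. 24, 1953.

[10] L. Györfi, T. Linder, and H. Walk, "Lossless transformations and excess risk bounds in statistical inference," *Entropy*, vol. 25, 2023.

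[11] A. Omanwar, F. Alajaji, and T. Linder, "Bounds on the excess minimum risk via generalized information divergence measures," arXiv:2505.24117, 2025.

[12] L. Lin and S. Mei, "A statistical theory of contrastive learning via approximate sufficient statistics," arXiv:2503.17538, 2025.

[13] A. Luthra, L. Bryant, T. Zhu, and T. Galanti, "Which tasks survive self-supervised learning?" arXiv:2609.38393, 2026.

[14] J. Beardwood, J. H. Halton, and J. M. Hammersley, "The shortest path through many points," *Proceedings of the Cambridge Philosophical Society*, vol. 55, 1959.

[15] J. Justicz, E. R. Scheinerman, and P. M. Winkler, "Random intervals," *American Mathematical Monthly*, vol. 97, 1990.

[16] J. M. Hammersley, "A few seedlings of research," in *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1972.

[17] J.-D. Deuschel and O. Zeitouni, "Limiting curves for i.i.d. records," *Annals of Probability*, vol. 23, 1995.

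[18] M. D. Penrose and J. E. Yukich, "Limit theory for random sequential packing and deposition," *Annals of Applied Probability*, vol. 12, 2002.

[19] Z. Füredi and P. A. Loeb, "On the best constant for the Besicovitch covering theorem," *Proceedings of the American Mathematical Society*, vol. 121, 1994.

[20] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces, Volume I*. Springer, 2016.

[21] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, vol. 58, 1976.

[22] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.
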